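# Exact parameter regions for a projected viscosity method for zero point problems and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected viscosity algorithm of Cho, Qin and Wang for a zero point problem and a non-self strict pseudocontraction that have a common solution in a Hilbert space. Its three step parameters are kept in a compact set. We find the largest open region of parameters in which strong convergence holds when all three vary slowly. We also find the largest open region containing the original range in which it holds when they vary arbitrarily. The second region is strictly smaller than the first. For a $\xi$-inverse-strongly monotone mapping, the supremum of the step size is $4\xi$ in the first region and $3\xi$ in the second.

**Keywords:** Fixed point, maximal monotone operator, metric projection, strict pseudocontraction, viscosity approximation.

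**MSC(2010):** Primary: 47H09; Secondary: 47H05, 47J25.

## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$, and let $P=Proj_C$. Let $A:C\to H$ be $\xi$-inverse-strongly monotone, $B$ maximal monotone, and $S:C\to H$ a $\kappa$-strict pseudocontraction. To find a point of
$$\mathcal F=Fix(S)\cap(A+B)^{-1}(0),$$
Cho, Qin and Wang [4] use a contraction $T:C\to H$ and the iteration
$$
\begin{cases}
x_1\in C,\\
y_n=P\big(\alpha_nTx_n+(1-\alpha_n)J_{\lambda_n}(x_n-\lambda_nAx_n)\big),\\
x_{n+1}=\beta_nx_n+(1-\beta_n)P\big(\gamma_ny_n+(1-\gamma_n)Sy_n\big),
\end{cases}\tag{1.1}
$$
where $J_\lambda=(I+\lambda B)^{-1}$. Both projections are needed, since either stage may leave $C$. Their theorem assumes, among other things, that $\gamma_{n+1}-\gamma_n\to0$ and $\lambda_{n+1}-\lambda_n\to0$.

Slow variation of the parameters is usually regarded as a technical hypothesis. We ask whether it actually enlarges the set of parameters for which (1.1) converges, and by how much. It does, and the gain comes from the projections.

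For $\theta=(\beta,\gamma,\lambda)\in\Theta:=(0,1)\times(-\infty,1)\times(0,\infty)$ and $j=0,1,2$, put
$$\rho_\theta=1-\frac{\lambda}{2\xi},\qquad \nu_\theta=\frac{\gamma-\kappa}{1-\gamma},\qquad \mu_j=\frac{\beta}{1+j\beta},$$
$$\mathcal R_j=\Big\{\theta\in\Theta:\ \mu_j+\nu_\theta>0,\quad \lambda<2\xi\Big(1+\frac{\mu_j\nu_\theta}{\mu_j+\nu_\theta}\Big)\Big\}.\tag{1.2}$$
Then $\mathcal R_2\subsetneq\mathcal R_1\subsetneq\mathcal R_0$. The range $\gamma\ge\kappa$, $\lambda<2\xi$ of [4] lies in $\mathcal R_2$, which is the region given by the known composition rules.

Suppose that $\mathcal F\ne\emptyset$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. We prove that (1.1) converges strongly

- for every parameter sequence in a compact subset of $\mathcal R_1$;
- for every slowly varying parameter sequence in a compact subset of $\mathcal R_0$.

Neither region can be replaced by a larger open set. The region $\mathcal R_0$ is already forced by linear problems with $C=H=\mathbb R^2$. Thus, under slow variation, the two projections impose no restriction at all.

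We do not treat the boundaries of the regions. Slow variation of $\beta_n$ is used only when $\gamma_n<\kappa$ is allowed and $Dom(B)\not\subset C$, and we do not know whether it is necessary there.

Section 2 reviews earlier work and gives a convergence criterion. Section 3 contains the convergence theorems and the examples. Section 4 treats variational inequalities and equilibrium problems.

## 2. Preliminaries

The following assumptions hold throughout. The set $C\subset H$ is nonempty, closed and convex, and $B:H\to2^H$ is maximal monotone. The mappings $A,S,T:C\to H$ satisfy
$$\langle Ax-Ay,x-y\rangle\ge\xi\|Ax-Ay\|^2,\qquad \|Tx-Ty\|\le\alpha\|x-y\|,$$
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(x-Sx)-(y-Sy)\|^2,$$
where $\xi>0$ and $\alpha,\kappa\in[0,1)$. We assume that $\mathcal F\neq\emptyset$ and
$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty.$$
The set $\mathcal F$ is closed and convex, and $p$ denotes the unique solution of $p=Proj_{\mathcal F}Tp$. We write $\theta_n=(\beta_n,\gamma_n,\lambda_n)$.

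In [11], Takahashi, Takahashi and Toyoda treated a constant $T$, a nonexpansive self-mapping $S$ and an operator $B$ with domain in $C$. In [4], Cho, Qin and Wang introduced (1.1). They keep $\theta_n$ in a compact subset of $\{\theta\in\Theta:\gamma\ge\kappa,\ \lambda<2\xi\}$ and impose the two conditions recalled above. In this range each step is strongly quasi-nonexpansive, and conditions of that kind can be removed by the methods of Maingé [10] and of Aoyama and Kohsaka [1].

The closest work on larger parameters is the composition calculus of Giselsson and Moursi [7], Bartz, Dao and Phan [2], and Cegielski [3]. It allows one factor to be a strict pseudocontraction that is not nonexpansive. For the relaxed forward-backward method alone it gives steps up to $4\xi$; see also [6]. Applied to (1.1), it treats the two projections as arbitrary firmly nonexpansive mappings and gives $\mathcal R_2$.

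In most of $\mathcal R_0\setminus\mathcal R_1$, a step of (1.1) can increase the distance to a solution even when $\alpha_n=0$. We therefore add a correction to the squared distance. One term of the correction is Fukushima's gap function [5], which was used in this way for continuous projection dynamics in [12]. The idea of combining monotonicity inequalities taken at different times comes from control theory [14, 9].

We now collect the tools. Note that $\theta\in\mathcal R_j$ iff the quadratic form
$$q_j(X,Y)=\rho_\theta X^2+\nu_\theta Y^2+\mu_j(X+Y)^2\tag{2.1}$$
is positive definite. In particular, $\rho_\theta+\nu_\theta>0$ on $\mathcal R_j$. Also, $\theta\notin\overline{\mathcal R_j}$ iff $q_j$ takes a negative value. We use (2.1) for vectors too, with squared norms in place of squares.

Put $N_\lambda=J_\lambda(I-\lambda A)$ and $S_\gamma=\gamma I+(1-\gamma)S$. For fixed $\theta$, define the following functions of $x\in C$:
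$$z=N_\lambda x,\qquad y=Pz,\qquad s=S_\gamma y,\qquad w=Ps,$$
$$a=x-z,\quad u=z-y,\quad b=y-s,\quad v=s-w,\quad e=x-w=a+u+b+v.$$
Since $x,y\in C$, the properties of the projection give
$$
\begin{gathered}
\langle u,c-y\rangle\le0,\qquad\langle v,c-w\rangle\le0\qquad(c\in C),\\
\max\{\|u\|,\|a+u\|\}\le\|a\|,\qquad\max\{\|v\|,\|b+v\|\}\le\|b\|.
\end{gathered}\tag{2.2}
$$

**Lemma 2.1.** [13] *Let $V_n\ge0$ satisfy $V_{n+1}\le(1-\tau_n)V_n+\tau_nd_n$, where $\tau_n\in[0,1]$, $\sum\tau_n=\infty$ and $\limsup d_n\le0$. Then $V_n\to0$.*

**Lemma 2.2.** *Let $\rho\le\rho_\theta$ and $\nu\le\nu_\theta$, and let $\Delta$ denote the difference of the values at two points of $C$. Then*
$$
\begin{aligned}
\|\Delta z\|^2&\le\|\Delta x\|^2-\rho\|\Delta a\|^2,&\|\Delta y\|^2&\le\|\Delta z\|^2-\|\Delta u\|^2,\\
\|\Delta s\|^2&\le\|\Delta y\|^2-\nu\|\Delta b\|^2,&\|\Delta w\|^2&\le\|\Delta s\|^2-\|\Delta v\|^2.
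\end{aligned}\tag{2.3}
$$

*Proof.* These are standard inequalities for $N_\lambda$, $P$ and $S_\gamma$. Since $a/\lambda-Ax\in Bz$, we have
$$\|\Delta x\|^2-\|\Delta z\|^2-\|\Delta a\|^2=2\langle\Delta a,\Delta z\rangle\ge2\lambda\langle\Delta Ax,\Delta x-\Delta a\rangle\ge-\frac{\lambda}{2\xi}\|\Delta a\|^2.$$
Expanding $\|\gamma\Delta y+(1-\gamma)\Delta Sy\|^2$ and using $b=(1-\gamma)(y-Sy)$ gives the inequality for $\Delta s$. The other two say that $\langle\Delta u,\Delta y\rangle\ge0$ and $\langle\Delta v,\Delta w\rangle\ge0$. □

Define the Lipschitz continuous residual
$$r(x)=\|x-N_\xi x\|+\|x-Sx\|,$$
and write $\mathbf r_\theta(x)=(a,u,b,v)\in H^4$. The letter $L$ denotes constants independent of $x$ and $n$.

**Lemma 2.3.** *Let $K\subset\Theta$ be compact. The mappings $\mathbf r_\theta$, $\theta\in K$, are uniformly Lipschitz, and for $\theta,\tilde\theta\in K$,*
$$\|\mathbf r_\theta(x)\|\le Lr(x),\quad r(x)\le L(\|a\|+\|b\|),\quad\|\mathbf r_\theta(x)-\mathbf r_{\tilde\theta}(x)\|\le L|\theta-\tilde\theta|\,r(x).\tag{2.4}$$
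*If $x_n\rightharpoonup\bar x$ and $r(x_n)\to0$, then $\bar x\in\mathcal F$.*

*Proof.* The mappings $A$ and $S$ are Lipschitz. For fixed $x$, the resolvent identity for the operator $B(\cdot)+Ax$ gives
$$\|N_\lambda x-N_{\tilde\lambda}x\|\le|1-\tilde\lambda/\lambda|\,\|x-N_\lambda x\|.$$
Hence $\|a\|$ is comparable to $\|x-N_\xi x\|$, uniformly on $K$. By (2.2), $\|b-(1-\gamma)(x-Sx)\|\le L\|a\|$. These facts, (2.2) and the nonexpansiveness of $P$ give (2.4). The last assertion is the demiclosedness principle for the nonexpansive mappings $N_\xi$ and $S_\kappa$. □

Put $t=1-\beta$ and $x^+=x-te\in C$. Thus $x\mapsto x^+$ is one step of (1.1) with $\alpha_n=0$. For a scalar or vector function $f$ on $C$, write
$$f^+(x)=f(x^+),\qquad f'=(f^+-f)/t.$$
In particular, $x'=-e$. Set
$$Q_\theta=\rho_\theta\|a\|^2+\|u\|^2+\nu_\theta\|b\|^2+\|v\|^2+\beta\|e\|^2.$$

We call $W:C\to\mathbb R$ a *corrector* if, for all $x,\tilde x\in C$,
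$$|W(x)|\le Lr(x)^2,\qquad|W(x)-W(\tilde x)|\le L\|x-\tilde x\|\big(r(x)+r(\tilde x)\big),\tag{2.5}$$
$$\|x-p\|^2+W(x)\ge0.\tag{2.6}$$
It is *admissible for $\theta$* if $Q_\theta-W'\ge c\,r^2$ on $C$ for some $c>0$. By Lemma 2.3, any linear combination of inner products of $a,u,b,v$, formed with a fixed parameter, satisfies (2.5).

**Lemma 2.4.** *Let $\{\theta_n\}$ lie in a compact set $K\subset\Theta$. Let $\pi:K\to\mathbb R^d$ be continuous, with $\pi(\theta_{n+1})-\pi(\theta_n)\to0$. Suppose that each fibre of $\pi$ has a corrector that is admissible for all of its points. Then $x_n\to p$ strongly.*

*Proof.* First, we patch the correctors together. For a fixed corrector $W$, (2.4) and (2.5) show that replacing $\theta$ by $\tilde\theta$ changes $Q_\theta-W'$ by at most $L|\theta-\tilde\theta|r^2$. So admissibility is an open condition, and $c$ can be chosen uniformly on compact sets.

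We can therefore cover $\pi(K)$ by finitely many open sets $O_i$, with correctors $W^i$ that are uniformly admissible on $\pi^{-1}(O_i)$. Take a continuous partition of unity $\{\chi_i\}$ subordinate to this cover, and put
$$W_n=(1-\varepsilon)\sum_i\chi_i(\pi(\theta_n))W^i.$$
Since $|Q_\theta|\le Lr^2$, for a small fixed $\varepsilon>0$ there is $c>0$ such that
$$Q_{\theta_n}-W_n'\ge cr^2,\qquad\varepsilon\|x-p\|^2\le\|x-p\|^2+W_n(x)\le L\|x-p\|^2.\tag{2.7}$$
Here the prime refers to $\theta_n$. Uniform continuity of the $\chi_i$ gives $|W_{n+1}-W_n|\le o(1)r^2$.

Next, put
$$V_n=\|x_n-p\|^2+W_n(x_n),\qquad r_n=r(x_n),\qquad\epsilon_n=\alpha_n(1+\|x_n-p\|).$$
Take $x=x_n$ and $\theta=\theta_n$. Mark with a hat the quantities obtained by feeding $\hat z=z+\alpha_n(Tx_n-z)$ into the first projection. Each differs from its unmarked version by at most $L\epsilon_n$. The inequalities of Lemma 2.2 for the individual mappings give
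$$
\begin{aligned}
\|x_{n+1}-p\|^2&=\beta\|x_n-p\|^2+t\|\hat w-p\|^2-\beta t\|\hat e\|^2,\\
\|\hat w-p\|^2&\le\|\hat z-p\|^2-\|\hat u\|^2-\nu_\theta\|\hat b\|^2-\|\hat v\|^2,\\
\|\hat z-p\|^2&\le\|x_n-p\|^2-\rho_\theta\|a\|^2+2\alpha_n\langle z-p,Tx_n-z\rangle+L\epsilon_n^2.
\end{aligned}
$$
Since $\|x_n-z\|\le Lr_n$, it follows, with $t_n=1-\beta_n$, that
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-t_nQ_{\theta_n}(x_n)+2t_n\alpha_n\langle x_n-p,Tx_n-x_n\rangle+L\epsilon_n(r_n+\epsilon_n).$$
Moreover, $\|x_{n+1}-x_n^+\|\le L\epsilon_n$ and $r(x_n^+)\le Lr_n$. Hence
$$W_{n+1}(x_{n+1})\le W_n(x_n^+)+L\epsilon_n(r_n+\epsilon_n)+o(1)r_n^2.$$
Add these two estimates and use (2.7), Young's inequality and
$$\langle x_n-p,Tx_n-x_n\rangle\le-(1-\alpha)\|x_n-p\|^2+\langle x_n-p,Tp-p\rangle.$$
We obtain $c_1,c_2>0$ such that, for all large $n$,
$$V_{n+1}\le(1-c_1\alpha_n)V_n+\alpha_nd_n,\qquad d_n=2t_n\langle x_n-p,Tp-p\rangle+L\alpha_n-\frac{c_2r_n^2}{\alpha_n}.$$
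As $d_n\le\frac{c_1}2V_n+L$, the sequences $\{V_n\}$ and $\{x_n\}$ are bounded.

Finally, suppose that $d_n$ stays above a positive number along a subsequence. Then $r_n\to0$ along it. By Lemma 2.3, a further subsequence of $\{x_n\}$ converges weakly to some $\bar x\in\mathcal F$. This contradicts $\langle\bar x-p,Tp-p\rangle\le0$. Thus $\limsup d_n\le0$, and Lemma 2.1 and (2.7) give $x_n\to p$. □

## 3. Main results

We use the following reduction in the next two proofs. Given $\theta$, choose $\rho<\rho_\theta$ and $\nu<\nu_\theta$, and let $Q$ be $Q_\theta$ with these smaller constants. By (2.4), $Q_\theta\ge Q+cr^2$ for some $c>0$. Hence a corrector is admissible for $\theta$ as soon as
$$Q-W'\ge0.\tag{3.1}$$
In these two proofs, $q_j$ is also formed with $\rho$ and $\nu$.

**Theorem 3.1.** *Under the standing assumptions of Section 2, let $\{\theta_n\}$ be any sequence in a compact subset of $\mathcal R_1$. Then the sequence generated by (1.1) converges strongly to $p=Proj_{\mathcal F}Tp$.*

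*Proof.* We show that $W=0$ is admissible for each $\theta\in\mathcal R_1$. Choose $\rho,\nu$ so that $q_1$ remains positive definite. Then at least one of them is positive. Note that
$$\min_{U\in H}\big(\|U\|^2+\beta\|Z+U\|^2\big)=\mu_1\|Z\|^2.$$
If $\nu>0$, then $\|b\|\ge\|b+v\|$ gives $Q\ge q_1(a,b+v)\ge0$. If $\rho>0$, then $\|a\|\ge\|a+u\|$ gives $Q\ge q_1(a+u,b)\ge0$. Now apply Lemma 2.4 with a constant $\pi$. □

Theorem 3.1 contains [4, Theorem 3.1], with no condition on successive differences. The next theorem shows what such conditions add.

**Theorem 3.2.** *Under the standing assumptions of Section 2, let $\{\theta_n\}$ lie in a compact set $K\subset\mathcal R_0$, and let $\lambda_{n+1}-\lambda_n\to0$. Assume one of the following:*

(i) *$\gamma_n\ge\kappa$ for all $n$;*

(ii) *$\gamma_{n+1}-\gamma_n\to0$ and $Dom(B)\subset C$;*

(iii) *$\gamma_{n+1}-\gamma_n\to0$ and $\beta_{n+1}-\beta_n\to0$.*

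*Then the sequence generated by (1.1) converges strongly to $p=Proj_{\mathcal F}Tp$.*

*Proof.* We apply Lemma 2.4 with $\pi(\theta)=\lambda$, $(\gamma,\lambda)$ and $\theta$, respectively. In case (i), we replace $K$ by $K\cap\{\gamma\ge\kappa\}$.

On each fibre $\rho_\theta$ is constant, and in cases (ii) and (iii) so is $\nu_\theta$. A fibre on which $\rho_\theta,\nu_\theta\ge0$ lies in $\mathcal R_1$, so $W=0$ is admissible on it. It remains to treat fibres with $\rho_\theta<0$ or $\nu_\theta<0$.

Note that (2.3) holds with primes in place of $\Delta$. By (2.2),
$$\langle u,y'\rangle\le0,\qquad\langle v,w'\rangle\le0.\tag{3.2}$$
For every vector function $f$ and real number $\omega$, we have
$$\|f+\omega f'\|^2=\|f\|^2+\omega(\|f\|^2)'+\omega(\omega-t)\|f'\|^2.\tag{3.3}$$

*Step 1. Fibres with $\rho_\theta<0$.* Take $\rho=\rho_\theta-\varepsilon$ and $\nu=\nu_\theta-\varepsilon$, with one $\varepsilon>0$ for which $q_0$ remains positive definite on the whole fibre. Then $\nu>0$. Put
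$$W=-\rho\|a\|^2-\|u\|^2.$$
This function does not involve $\beta$ or $\gamma$. It is a corrector, since (2.3) gives $\|x-p\|^2+W\ge\|y-p\|^2$.

Write $\tilde a=a+a'$ and $\tilde u=u+u'$. Using (3.3) with $\omega=1$, we find
$$Q-W'=\rho\|\tilde a\|^2+\|\tilde u\|^2+\nu\|b\|^2+\|v\|^2+\beta\big(\|x'\|^2-\rho\|a'\|^2-\|u'\|^2\big).$$
By (2.3) and (3.2), the last bracket is at least
$$\|z'\|^2-\|u'\|^2=\|y'\|^2+2\langle y',u'\rangle\ge\|y'+\tilde u\|^2-\|\tilde u\|^2.$$
Since $y'+\tilde u=-(\tilde a+b+v)$ and $\|b+v\|\le\|b\|$, we obtain
$$Q-W'\ge q_0(\tilde a,b+v)\ge0.$$

*Step 2. Fibres with $\nu_\theta<0$, and case (ii).* Here $0<\rho_\theta<1$ and $\nu_\theta>-\beta\rho_\theta/(\beta+\rho_\theta)$. Choose $\rho\in(0,\rho_\theta)$ so that, with $m=\beta+\rho$,
$$\nu:=-\beta\rho/m<\nu_\theta.$$
Put
$$h=x-y,\qquad g=x-\frac{\rho y+\beta s}{m},\qquad\Gamma=\|e\|^2-2\langle v,e\rangle.$$
Then
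$$\beta v=\beta e+\rho h-mg,\qquad e-v-g=\rho b/m.\tag{3.4}$$
By (2.2), $\langle u,h\rangle\le0$ and $\langle v,e\rangle\le0$, so $\Gamma\ge0$. The identity $\rho\|h\|^2+\beta\|h+b\|^2+\nu\|b\|^2=m\|g\|^2$ gives
$$E:=Q-2\beta\langle v,e\rangle=m\|g\|^2+(1+\rho)\|u\|^2-2\rho\langle u,h\rangle+t\|v\|^2.\tag{3.5}$$
Let $E_1$ be the same expression evaluated at the primed vectors.

Since $-e^+=\beta x'+tw'=w'+\beta e'$, we have
$$(\|e\|^2)'=\|w'\|^2-\|x'\|^2-\beta\|e'\|^2.$$
Use the first three inequalities of (2.3) and $\|w'\|^2=\|s'\|^2-\|v'\|^2-2\langle v',w'\rangle$. This gives
$$(\|e\|^2)'\le-E_1-2\beta\langle v',e'\rangle-2\langle v',w'\rangle.\tag{3.6}$$
On the other hand,
$$-\langle v,e\rangle'=-\langle v,e'\rangle-\langle v',e^+\rangle=\langle v,e+w'\rangle+\langle v',w'+\beta e'\rangle.$$
Together with (3.2) and (3.6), this yields
$$\Gamma'\le2\langle v,e\rangle-E_1.\tag{3.7}$$

In case (ii), $u$ vanishes identically, so $E,E_1\ge0$. Hence
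$$Q-\Gamma'\ge E+E_1-2t\langle v,e\rangle\ge0.$$
The corrector $\Gamma$ does not involve $\beta$, so case (ii) is proved.

*Step 3. Case (iii).* Now the fibre is a single point, but $E_1$ may be negative. We need two more estimates. Expanding the norm of a convex combination and using (2.3), we get
$$\|\Delta x-\Delta g\|^2=\Big\|\frac{\rho\Delta y+\beta\Delta s}{m}\Big\|^2\le\|\Delta y\|^2-\frac{\beta\rho t}{m^2}\|\Delta b\|^2.$$
By (2.3) and (3.4), it follows that
$$2\langle\Delta x,\Delta g\rangle\ge\|\Delta g\|^2+\rho\|\Delta a\|^2+\|\Delta u\|^2+\frac{\beta t}{\rho}\|\Delta(e-v-g)\|^2.\tag{3.8}$$
Since $e=-x'$ and $\langle y',u'\rangle\ge0$, we obtain
$$
\begin{aligned}
2\langle e,g\rangle'&\le2\langle e',g^+\rangle-\|g'\|^2-\rho\|h'-u'\|^2-\|u'\|^2-\frac{\beta t}{\rho}\|e'-v'-g'\|^2,\\
\langle e,u\rangle'&\le\langle e',u^+\rangle-\langle h',u'\rangle.
\end{aligned}\tag{3.9}
$$

Define
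$$\delta=\frac{\beta\rho}2,\qquad k=\frac{\beta^2\rho}4,\qquad\sigma_0=\frac{4+3\beta}{10},\qquad\sigma=\beta\rho\sigma_0,$$
$$W_0=\beta\Gamma+k\|e\|^2+2\delta\langle e,g\rangle+2\sigma\langle e,u\rangle.$$
From (3.5)–(3.7), (3.9) and $\langle v',w'\rangle\ge0$, we find
$$
\begin{aligned}
Q-W_0'\ge{}&E+(\beta+k)E_1+2k\beta\langle v',e'\rangle+\delta\big(\|g'\|^2+\rho\|h'-u'\|^2+\|u'\|^2\big)\\
&+\frac{\beta^2t}2\|e'-v'-g'\|^2+2\sigma\langle h',u'\rangle-2\langle e',\delta g^++\sigma u^+\rangle.
\end{aligned}
$$
Put $\Lambda=\beta^2\rho t/3$. Then
$$(\beta+k)t\|v'\|^2+\frac{\beta^2t}2\|e'-v'-g'\|^2\ge\frac{\beta^2t}3\|e'-g'\|^2\ge\Lambda\|e'\|^2-2\Lambda\langle e',g'\rangle.$$
Use this bound, $E\ge m\|g\|^2+(1+\rho)\|u\|^2$, and (3.4) for $\beta v'$. Collecting terms gives $Q-W_0'\ge F_1+F_2$, where
$$
\begin{aligned}
F_1={}&m\|g\|^2+(\beta m+\delta)\|g'\|^2-2\delta\langle e',g+\omega g'\rangle+\frac{\delta^2}m\|e'\|^2,\\
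F_2={}&(1+\rho)\big(\|u\|^2+\beta D\|u'\|^2\big)+\delta\rho\|h'\|^2+2k\rho\langle h',e'\rangle\\
&+\Big(2k\beta+\Lambda-\frac{\delta^2}m\Big)\|e'\|^2-2\ell\langle h',u'\rangle-2\sigma\langle e',u^+\rangle,
\end{aligned}
$$
and
$$\omega=t+\frac{km+\Lambda}{\delta},\qquad D=1+\frac{\rho(2+\beta)}4,\qquad\ell=\beta\rho(D-\sigma_0)>0.$$

First, we estimate $F_1$. We have
$$\frac{\omega-t}\beta=\frac{1+\rho}2+\frac t6\le1+\frac{\rho t}6,\qquad\omega\le1+\frac{\beta\rho t}6.$$
Since $m\le1+\beta\le2$ and $t(1+\beta)\le1$, this implies
$$m\omega(\omega-t)\le\beta m\Big(1+\frac\rho4\Big)\le\beta m+\delta,\qquad m(\omega-1)\le\frac\delta3.\tag{3.10}$$
Young's inequality, (3.3) and (3.10) now give
$$F_1\ge m\|g\|^2+(\beta m+\delta)\|g'\|^2-m\|g+\omega g'\|^2\ge-m\omega(\|g\|^2)'.\tag{3.11}$$

Next, we estimate $F_2$. Put
$$M_{11}=\delta\rho=\frac{\beta\rho^2}2,\qquad M_{12}=k\rho=\frac{\beta^2\rho^2}4,\qquad M_{22}=\frac{\beta^2\rho(2+7\beta)}{24}.$$
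Since $\rho/m\le1/(1+\beta)\le1-\beta/2$, the coefficient of $\|e'\|^2$ in $F_2$ is at least $M_{22}$. Also,
$$M:=M_{11}M_{22}-M_{12}^2\ge\frac{\beta^3\rho^3(1+2\beta)}{24}>0.$$
Minimizing over $h'$ and $e'$, we get
$$F_2\ge(1+\rho)\big(\|u\|^2+\beta D\|u'\|^2\big)-\frac{M_{22}\ell^2}M\|u'\|^2-\frac{M_{11}\sigma^2}M\|u^+\|^2+2\zeta\langle u',u^+\rangle,$$
where $\zeta=M_{12}\ell\sigma/M>0$. We claim that
$$\frac{M_{11}\sigma^2}M\le1+\rho,\qquad\frac{M_{22}\ell^2}M\le(1+\rho)\beta D.\tag{3.12}$$

The inequality $6\sigma_0^2\le1+2\beta$ holds at $\beta=0$ and $\beta=1$, hence on $[0,1]$ by convexity. So the first quotient is at most $12\rho\sigma_0^2/(1+2\beta)\le2\rho\le1+\rho$.

The second quotient is at most $\beta(D-\sigma_0)^2(2+7\beta)/(1+2\beta)$. It therefore suffices to show
$$\frac{(D-\sigma_0)^2}D\le(1+\rho)\frac{81-18\beta}{200}\le(1+\rho)\frac{1+2\beta}{2+7\beta}.$$
The right inequality is $126\beta^2-131\beta+38\ge0$, and this quadratic has negative discriminant. In the left inequality, the left side is convex in each of $\beta,\rho$ separately, and the right side is affine in each. So it is enough to check the four corners:

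| $(\beta,\rho)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| left side | $0.36$ | $0.09$ | $121/150$ | $0.63$ |
| right side | $0.405$ | $0.315$ | $0.81$ | $0.63$ |

This proves (3.12). Since $2\langle u',u^+\rangle\ge(\|u\|^2)'$, we conclude that
$$F_2\ge\big(\zeta-(1+\rho)t\big)(\|u\|^2)'.$$
In view of (3.11), inequality (3.1) holds for
$$W=W_0-m\omega\|g\|^2+\big(\zeta-(1+\rho)t\big)\|u\|^2.$$

It remains to verify (2.6). Adding the inequalities (2.3) for the pair $x,p$ gives
$$\|x-p\|^2+\beta\Gamma\ge\|w-p\|^2+E.$$
By (3.8), $2\langle e,g\rangle\ge\|g\|^2-2\langle w-p,g\rangle$. By (2.2), $\langle e,u\rangle\ge\langle h,u\rangle$. Therefore
$$\|x-p\|^2+W\ge\|w-p-\delta g\|^2+\big(\delta-\delta^2-m(\omega-1)\big)\|g\|^2-2(\rho-\sigma)\langle u,h\rangle.$$
This is nonnegative by (3.10), because $\delta\le1/2$, $\sigma\le\rho$ and $\langle u,h\rangle\le0$. Thus $W$ is an admissible corrector, and the proof is finished. □

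We now show that both regions are exact. Part (a) below uses plane rotations, the usual test for composition rules; compare [8]. Part (b) uses a constraint and a nonlinear operator $B$.

**Theorem 3.3.** *Let $\xi>0$, $\kappa\in[0,1)$ and $\theta\in\Theta$. Take $H=\mathbb R^2$ and $T=0$.*

(a) *If $\theta\notin\overline{\mathcal R_0}$, there are linear $A,B,S$ on $C=H$ such that (1.1) with $\theta_n\equiv\theta$ is unbounded for every $x_1\ne0$ and every admissible sequence $\{\alpha_n\}$.*

(b) *If $\theta\notin\overline{\mathcal R_1}$, there are $C,A,B,S,x_1$ with $0\in\mathcal F$, a number $\bar\alpha>0$, and two triples $\theta^{(1)},\theta^{(2)}$ with $\gamma>\kappa$ and $\lambda<2\xi$, with the following property. For every admissible sequence $\{\alpha_n\}$ with $\alpha_n\le\bar\alpha$, some sequence $\theta_n\in\{\theta,\theta^{(1)},\theta^{(2)}\}$ makes (1.1) unbounded.*

*Proof.* Identify $H$ with $\mathbb C$, and write $\rho=\rho_\theta$ and $\nu=\nu_\theta$. For real $X,Y$ and small $\varepsilon>0$, consider the multiplication operators
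$$A=\frac{1-\exp(iX\varepsilon)}{2\xi},\qquad B=-\frac{i\rho X\varepsilon}{\lambda},\qquad S=\frac{R-\kappa}{1-\kappa},\qquad R=\exp\big(i(1+\nu)Y\varepsilon\big).$$
They satisfy the standing assumptions, since $B$ is skew and both $I-2\xi A$ and $S_\kappa=R$ are isometries. Taylor expansion gives
$$
\begin{aligned}
\log N_\lambda&=iX\varepsilon-\tfrac12\rho X^2\varepsilon^2+O(\varepsilon^3),\\
\log S_\gamma&=iY\varepsilon-\tfrac12\nu Y^2\varepsilon^2+O(\varepsilon^3).
\end{aligned}\tag{3.13}
$$
We also use the identity
$$|\beta+tZ|^2=\beta+t|Z|^2-\beta t|1-Z|^2.\tag{3.14}$$

(a) Choose $X,Y$ with $q_0(X,Y)<0$, and put $Z=S_\gamma N_\lambda$. For small $\varepsilon$, we have $\operatorname{Re}Z>0$ and
$$|\beta+tZ|^2=1-tq_0(X,Y)\varepsilon^2+O(\varepsilon^3)>1.$$
Since $x_{n+1}=(\beta+t(1-\alpha_n)Z)x_n$ and no factor vanishes, $|x_n|\to\infty$.

(b) By (a), we may assume that $q_0\ge0$. Then $\rho+\nu\ge0$. As $q_1$ takes a negative value, one of $\rho,\nu$ is negative and the other is positive. Let $C=\{x:\operatorname{Im}x\le0\}$.

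First, we construct a step that increases the norm.

- If $\rho<0$, take $Y=-1/\nu$, $X=1+1/\beta+1/\nu$ and $\varphi_0=(1-X)\varepsilon$.
- If $\nu<0$, take $X=-1/\rho$, $Y=1+1/\beta+1/\rho$ and $\varphi_0=-\varepsilon/\beta$.

In the first case $Y$ minimizes $q_1(X,\cdot)$, and in the second $X$ minimizes $q_1(\cdot,Y)$. By homogeneity,
$$q_1(X,Y)=\rho X^2+\nu Y^2+1+1/\beta<0.$$

Apply the step $x\mapsto x^+$ with parameter $\theta$ to $x_0=\exp(i\varphi_0)$. Exactly one projection is active: the first if $\rho<0$, and the second if $\nu<0$. Its input has argument $\vartheta=\varepsilon+O(\varepsilon^3)$ and is multiplied by $\exp(-i\vartheta)\cos\vartheta$. By (3.13),
$$\log(w/x_0)=i\varepsilon/\beta-\tfrac12(\rho X^2+\nu Y^2+1)\varepsilon^2+O(\varepsilon^3).$$
Hence, by (3.14), for small $\varepsilon$,
$$|x_0^+|^2=1-tq_1(X,Y)\varepsilon^2+O(\varepsilon^3)>1,$$
$$\arg x_0^+=\varphi_0+t\varepsilon/\beta+O(\varepsilon^2)\in(\varphi_0,0).$$

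Next, we return to the ray through $x_0$ with almost no loss of norm. Let $l$ be an integer larger than $1/\beta$ if $\rho<0$, and let $l=0$ if $\nu<0$. Put
$$\varphi_1=\arg(R^lx_0^+),\qquad\varphi_*=\arg(N_\lambda x_0).$$
Fix $\varepsilon$ so small that all these arguments lie in $(-1,1)$ and $x_0^+,\dots,R^lx_0^+$ have arguments in $(-1,0)$. In both cases, $\varphi_0$ lies strictly between $\varphi_1$ and $\varphi_*$.

For small $\eta>0$, define a nondecreasing function on $[-1,1]$ by
$$\psi(\varphi_*)=-\frac{\rho X\varepsilon}\lambda,\qquad\psi(\varphi)=\frac{\operatorname{sgn}(\varphi-\varphi_*)}\eta\quad(\varphi\ne\varphi_*).$$
On the sector $|\arg x|\le1$, put $B_0x=i\psi(\arg x)x$, with $B_00=0$. If $x,\tilde x$ have arguments $\varphi,\tilde\varphi$, then
$$\langle B_0x-B_0\tilde x,x-\tilde x\rangle=|x||\tilde x|\big(\psi(\varphi)-\psi(\tilde\varphi)\big)\sin(\varphi-\tilde\varphi)\ge0.$$
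Replace $B$ by a maximal monotone extension of $B_0$. Then $0\in\mathcal F$, and the step with parameter $\theta$ is unchanged on the ray through $x_0$. Put
$$\theta^{(1)}=(\eta,\kappa+\eta,\eta^2),\qquad\theta^{(2)}=(\tfrac12,1-\eta^2,\eta^2),\qquad\bar\alpha=\eta^2.$$
The steps of (1.1) with these three parameters are Lipschitz uniformly in $\eta$ and $n$. The constants implied below are also independent of $\eta$ and $n$.

Start from a nonzero $x$ with $|\arg x-\varphi_0|\le\eta$. One step with $\theta$ leads to $|x|(x_0^++O(\eta))$. On the sector, $J_{\eta^2}$ moves a point by at most $\eta$ times its modulus. So $l$ further steps with $\theta^{(1)}$ lead to $|x|(R^lx_0^++O(\eta))$.

Fix a compact interval in $(-1,0)\setminus\{\varphi_*\}$ that contains $\varphi_0$ and $\varphi_1$ in its interior, and put $\varsigma=\operatorname{sgn}(\varphi_0-\varphi_*)$. On points with argument in this interval, $J_{\eta^2}$ is multiplication by $(1+i\varsigma\eta)^{-1}$. A step with $\theta^{(2)}$ therefore multiplies such a point by
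$$\exp\big(-i\varsigma\eta/2+O(\eta^2)\big).$$
This moves the argument towards $\varphi_*$. After $O(1/\eta)$ such steps, the argument is again within $\eta$ of $\varphi_0$, and the modulus has changed by a factor $1+O(\eta)$.

The whole cycle multiplies the modulus by $|x_0^+|+O(\eta)$, which exceeds a fixed number larger than $1$ when $\eta$ is small. Start from $x_1=x_0$ and repeat the cycle. □

**Corollary 3.4.** *Let $O\subset\Theta$ be open. Consider sequences $\{\theta_n\}$ in compact subsets of $O$, and all data satisfying the standing assumptions with the given $\xi$ and $\kappa$.*

(a) *The iteration (1.1) converges strongly for all data and all such sequences with $\theta_{n+1}-\theta_n\to0$ iff $O\subset\mathcal R_0$.*

(b) *Suppose that $O$ contains all $\theta$ with $\gamma>\kappa$ and $\lambda<2\xi$. Then (1.1) converges strongly for all data and all such sequences iff $O\subset\mathcal R_1$.*

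*The suprema of $\lambda$ over $\mathcal R_0$, $\mathcal R_1$ and $\mathcal R_2$ are $4\xi$, $3\xi$ and $8\xi/3$, respectively.*

*Proof.* Sufficiency follows from Theorems 3.1 and 3.2. If $O\not\subset\mathcal R_j$, take $\theta\in O\setminus\mathcal R_j$, increase $\lambda$ slightly and decrease $\gamma$ slightly. This gives a point of $O$ at which $q_j$ takes a negative value, so Theorem 3.3 applies. The last assertion follows from (1.2) on letting $\beta,\gamma\to1$. □

## 4. Applications

In both applications of [4], the domain of $B$ lies in $C$. Theorem 3.2(ii) therefore applies with exactly the conditions on successive differences used there.

Let $VI(C,A)$ be the set of $x\in C$ such that $\langle Ax,c-x\rangle\ge0$ for all $c\in C$.

**Theorem 4.1.** *Let $C,A,S,T$ and $\{\alpha_n\}$ be as in Section 2, and let $\mathcal F=Fix(S)\cap VI(C,A)\neq\emptyset$. Let $\{\theta_n\}$ lie in a compact subset of $\mathcal R_0$, with $\gamma_{n+1}-\gamma_n\to0$ and $\lambda_{n+1}-\lambda_n\to0$. Then (1.1), with $P$ in place of $J_{\lambda_n}$, converges strongly to $p=Proj_{\mathcal F}Tp$.*

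*Proof.* Let $B$ be the normal cone operator of $C$. Then $Dom(B)=C$, $J_\lambda=P$ and $(A+B)^{-1}(0)=VI(C,A)$. Apply Theorem 3.2(ii). □

We do not claim that $\mathcal R_0$ is maximal for this special choice of $B$.

Next, let $F:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$,
$$F(x,x)=0,\qquad F(x,y)+F(y,x)\le0,\qquad\limsup_{\tau\downarrow0}F(\tau z+(1-\tau)x,y)\le F(x,y),$$
and let each $F(x,\cdot)$ be convex and lower semicontinuous. Write $EP(F)$ for the set of $x\in C$ with $F(x,\cdot)\ge0$ on $C$.

By [11], there is a maximal monotone operator $B_F$ with domain in $C$ and zero set $EP(F)$. Its resolvent sends $x$ to the unique $z\in C$ such that
$$F(z,c)+\frac1\lambda\langle c-z,z-x\rangle\ge0\qquad(c\in C).$$

**Theorem 4.2.** *Let $C,S,T$ and $\{\alpha_n\}$ be as in Section 2, let $F$ be as above, and let $\mathcal F=Fix(S)\cap EP(F)\ne\emptyset$. Let $\{\theta_n\}$ lie in a compact subset of $\Theta$, with $\gamma_{n+1}-\gamma_n\to0$, $\lambda_{n+1}-\lambda_n\to0$ and*
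$$\inf_n\big(\gamma_n-\kappa+(1-\kappa)\beta_n\big)>0.\tag{4.1}$$
*Then (1.1), with $A=0$ and $B=B_F$, converges strongly to $p=Proj_{\mathcal F}Tp$. For constant parameters with $\gamma<\kappa-(1-\kappa)\beta$, the iterates can be unbounded.*

*Proof.* With $1$ in place of $\rho_\theta$, the form $q_0$ is positive definite iff $\gamma-\kappa+(1-\kappa)\beta>0$. The zero mapping is $\xi$-inverse-strongly monotone for every $\xi$. By (4.1) and compactness, the closure of $\{\theta_n\}$ lies in $\mathcal R_0$ when $\xi$ is large. Theorem 3.2(ii) gives the convergence.

For the last assertion, repeat the proof of Theorem 3.3(a) with $A=0$ and $\rho=1$, and take $F(x,y)=\langle Bx,y-x\rangle$. □

## References

[1] K. Aoyama and F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, *Fixed Point Theory Appl.* **2014** (2014), Article 17.

[2] S. Bartz, M. N. Dao and H. M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, *J. Global Optim.* **82** (2022), 351–373.

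[3] A. Cegielski, Strict pseudocontractions and demicontractions, their properties and applications, arXiv:2307.07337.

[4] S. Y. Cho, X. Qin and L. Wang, A strong convergence theorem for solutions of zero point problems and fixed point problems, *Bull. Iranian Math. Soc.* **40** (2014), no. 4, 891–910.

[5] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Program.* **53** (1992), 99–110.

[6] P. Giselsson, Nonlinear forward-backward splitting with projection correction, *SIAM J. Optim.* **31** (2021), 2199–2226.

[7] P. Giselsson and W. M. Moursi, On compositions of special cases of Lipschitz continuous operators, arXiv:1912.13165.

[8] X. Huang, E. K. Ryu and W. Yin, Tight coefficients of averaged operators via scaled relative graph, *J. Math. Anal. Appl.* **490** (2020), 124211.

[9] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* **26** (2016), 57–95.

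[10] P.-E. Maingé, The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces, *Comput. Math. Appl.* **59** (2010), 74–79.

[11] S. Takahashi, W. Takahashi and M. Toyoda, Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces, *J. Optim. Theory Appl.* **147** (2010), 27–41.

[12] Y. Xia, H. Leung and J. Wang, A projection neural network and its application to constrained optimization problems, *IEEE Trans. Circuits Syst. I* **49** (2002), 447–458.

[13] H.-K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.* **66** (2002), 240–256.

[14] G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control* **6** (1968), 89–108.
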